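# A K-User Characterization of Strategic Behaviors in Binary Symmetric Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract* — We study $K$ selfish users who report their crossover probabilities to a manager, which divides a binary symmetric broadcast channel by superposition coding and proportional fairness. A user's utility is the rate of its layer on its true channel. Su and van der Schaar showed that for $K=2$ the best response is to match the competitor's report. We prove that for every $K$, when a user may choose its position within a tie, every best response matches the report of some competitor. For distinct true crossover probabilities we find all pure Nash equilibria: an interval of them for $K=2$, a single one at the median channel for $K=3$, and none for $K\ge4$. We also show that side information about the other reports multiplies a user's expected rate by at most $1+1/\ln(2K)$. The excess over $1$ is asymptotically tight in the worst case.

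## I. Introduction

A scheduler that relies on channel feedback invites false feedback. This has been studied for opportunistic scheduling [2], and other games on Gaussian broadcast channels are treated in [3]. The work closest to ours is that of Su and van der Schaar [1], on two users who share a binary symmetric broadcast channel under proportional fairness. Their Lemma 1 says that a user does best by matching the other's report, and they use it to compare three levels of side information. Proportional fairness is also known as the maximum Nash welfare rule. For unrestricted linear reports, Adsul et al. [4] characterize its two-buyer equilibria, which are all symmetric. For piecewise constant valuations of an interval, Bei et al. [5] show that its incentive ratio, the worst-case gain factor from misreporting, is $2$.

In this paper, we extend the matching result of [1] to any number of users (Theorem 1). The two-user proof rests on the monotonicity of one layer boundary. This no longer suffices, because a user in the middle moves two boundaries in the same direction, gaining at one and losing at the other. We prove that one boundary is a strictly convex function of the other, whatever the competitors report. This uses specific properties of the binary entropy, and Theorem 1 fails for the Gaussian channel at $K=3$. We then determine the pure equilibria for distinct true channels (Theorem 2) and the asymptotic worst-case value of side information (Theorem 3).

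## II. The K-User Interaction for Binary Symmetric Broadcast Channels

There are $K\ge2$ users. User $i$ has crossover probability $p_i\in[0,\frac12)$ and announces $p_i'\in[0,\frac12]$. The manager ranks the users from the noisiest report (position $1$) to the cleanest (position $K$) and chooses $\frac12=\beta_0\ge\beta_1\ge\dots\ge\beta_K=0$. A user with true parameter $p$ in position $k$ has utility

$$R=H(\beta_{k-1}*p)-H(\beta_k*p),\tag{1}$$

where $H$ is the binary entropy in nats and $\beta*p=\beta(1-p)+(1-\beta)p$. The manager maximizes the product of these rates, evaluated at the reports. For $K=2$ this is the model of [1]. As there, we do not model whether a misreporting user can decode the other layers.

An $\epsilon$-perturbation of a report selects a side of a tie. We therefore let a *response* consist of a report and a position consistent with it. A *pure equilibrium* is a profile of reports, with a consistent ranking, in which every user plays a best response. Such endogenous tie-breaking goes back to [6].

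Call $a=(1-2p)^2$ the *quality* of a user and $q=(1-2p')^2$ its *report*. Put $x_k=(1-2\beta_k)^2$ and

$$f(z)=\sum_{n\ge0}\frac{z^n}{2n+1}=\frac{\operatorname{artanh}\sqrt z}{\sqrt z},\qquad f_q(x)=f(qx).$$

Since $\ln2-H(\frac{1-\sqrt z}2)=\frac12\int_0^zf$, the utility is

$$R=\frac a2\int_{x_{k-1}}^{x_k}f_a .\tag{2}$$

We omit the factor $a/2$ from now on and call $[x_{k-1},x_k]$ a *slot*. With the reports ordered as $q_1\le\dots\le q_K$, the manager maximizes

$$\prod_kW_k,\qquad W_k=\int_{x_{k-1}}^{x_k}f_{q_k}.\tag{3}$$

This also defines the rule when a report is $0$. Writing layer rates as integrals follows Tse [7]. The result is an interval division problem with monotone likelihood ratios, of the kind studied algorithmically in [8].

On $[0,1)$ define

$$\lambda=f'/f,\quad\theta=z\lambda,\quad\zeta=(1-z)\lambda,\quad\omega=1-\zeta,\quad g=(1-z)f,$$

and let $\lambda_q(x)=q\lambda(qx)=f_q'(x)/f_q(x)$.

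*Lemma 1:*

(a) $g'=-f\omega$, $\;1+2\theta=1/g$, and $2\theta'/f=\omega/g^2$.

(b) $1/\lambda$ is positive and concave, and $\lambda'\ge\frac{13}5\lambda^2$. Hence $f$ is log-convex, and $\theta$, $f'/f^2$ and $f_{q'}/f_q$ for $q'>q$ are strictly increasing.

(c) $\zeta(0)=\frac13$ and $\zeta'<0$. Also $\lambda'\le\lambda/(1-z)$ and $(1-z)\omega'\le\zeta-\frac{13}5\zeta^2\le\frac5{52}$.

(d) $\sqrt\omega$ is a convex function of $g$.

(e) $(4f-3)\max\{4g,1\}\ge4$.

*Proof:* Part (a) follows from $2zf'=(1-z)^{-1}-f$.

A Stieltjes function has the form $\varphi(x)=c+\int_{[0,\infty)}(x+\tau)^{-1}d\xi(\tau)$ with $c\ge0$ and $\xi\ge0$. If $\varphi\ne0$ is a Stieltjes function, then so is $1/(x\varphi(x))$ [9, Theorems 6.2 and 7.3]. Apply this to $f(1-x)=\int_0^1(1-v^2+v^2x)^{-1}dv$. Since $\lambda=(1/g(z)-1/g(0))/(2z)$, there is a positive measure $\xi$ with

$$\lambda(z)=\int\frac{d\xi(\tau)}{1-z+\tau}.$$

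Cauchy–Schwarz gives $\lambda\lambda''\ge2\lambda'^2$, so $1/\lambda$ is concave. Thus $\lambda'/\lambda^2$ is nondecreasing, and it equals $13/5$ at $0$. The representation also gives $\lambda'\le\lambda/(1-z)$. It gives $\zeta'<0$ as well, because $\zeta'(0)=-2/45$ shows that $\xi$ is not concentrated at $0$. With $(1-z)\omega'=\zeta-(1-z)^2\lambda'$, this proves (b) and (c).

For (d) and (e) we use the value $f(6/7)=\sqrt{7/6}\,\ln(\sqrt7+\sqrt6)=1.758\ldots>7/4$.

Part (d) says that $\omega'/(f\omega^{3/2})$ is nondecreasing, that is,

$$\sigma:=(1-z)\omega''/\omega'\ \ge\ \zeta+\tfrac32(1-z)\omega'/\omega .$$

The right side is at most $\zeta+\frac94(\zeta-\frac{13}5\zeta^2)<\frac12$, so it suffices to show $\sigma>\frac12$. The increasing function $\psi=2\omega-1=(1-1/f)/z$ satisfies $2z(1-z)\psi'=1-3\psi+z\psi(1+\psi)$. Differentiating twice gives

$$2z(1-z)\sigma'=(1-z)(6+4\psi+2z\psi'-7\sigma)+2z\sigma(\psi-\sigma),\qquad\sigma(0)=\tfrac{22}{21}.$$

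At a first point where $\sigma=\frac12$, the left side is nonpositive and the right side exceeds $\frac52(1-z)+z(\psi-\frac12)$. This quantity is positive if $\psi\ge\frac12$. Otherwise $z<6/7$, because $\psi(6/7)>\frac12$, and the quantity is at least $\frac5{14}-\frac16>0$. So no such point exists.

Part (e) is immediate for $z\ge6/7$. The logarithmic derivative of $(4f-3)g$, multiplied by $1-z$, is the decreasing function $4f\zeta/(4f-3)-\omega$. Hence $(4f-3)g$ is smallest on $[0,6/7]$ at an endpoint, and it is at least $1$ at both. ∎

Following Eisenberg and Gale [10], define the *price* $\pi=f_{q_k}/W_k$ on slot $k$, so that every slot has total price $1$. Let $h=1/\pi$.

*Lemma 2:* The maximizer of (3) is unique and continuous in the ordered reports. It is the only partition for which $\pi$ is continuous, and it satisfies $\pi=\max_kf_{q_k}/W_k$. For $j=K-k\ge1$,

$$x_k\ge kh(x_k),\quad x_k\ge\frac kK,\quad\frac{1-x_k}j\le h(x_k)\le\frac{\int_{x_k}^1f}{jf(x_k)}\le\frac{1-x_k}{j\,\omega(x_k)}.\tag{4}$$

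Within a tie at report $c$, the utility of a user of quality $a$ strictly increases with its position if $a>c$. It strictly decreases if $a<c$, and it is constant if $a=c$.

*Proof:* A maximizer exists and has all $W_k>0$. Stationarity in $x_k$ is continuity of $\pi$ at $x_k$. If $\pi$ is continuous, the monotone likelihood ratios give $\pi=\max_kf_{q_k}/W_k$. Any other partition then has $\sum_kW_k'/W_k\le\int\pi=K$. The inequality of arithmetic and geometric means gives optimality and uniqueness, and continuity follows by compactness.

The price is nondecreasing and $\pi/f$ is nonincreasing. Integrating these two facts gives (4), where the last step uses $g(x)=\int_x^1f\omega\ge\omega(x)\int_x^1f$. Finally, tied users have equal $W_k$, and $f_a/f_c$ is strictly monotone for $a\ne c$. ∎

The same argument applies when $j$ users divide a subinterval. In particular, the last three inequalities of (4) hold when they divide $[x_k,1]$. Since $\int_0^1f=2\ln2$, every slot of the $K$-user partition has length at most $h(0)\le2\ln2/K$.

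## III. Best Response in the K-User Interaction

*Theorem 1:* For every $K\ge2$, every true quality and all reports of the competitors, every best response has the same report as some competitor.

By Lemma 2, the user then takes the last position of that tie if its quality is above the common report, and the first if it is below. So it has to compare at most $K-1$ candidates. For $K=2$ this is Lemma 1 of [1].

To prepare the proof, consider a slot $[s,t]$ with report $q>0$. Parametrize it by $u=\int_s^x\pi\in[0,1]$, so that $dx/du=h$, and write $z=qx$. Subscripts $0$ and $1$ denote values at $u=0$ and $u=1$. Put

$$\nu=\lambda_qh,\qquad\nu'=\frac{d\nu}{du}=(\lambda_q'-\lambda_q^2)h^2,\qquad\eta=-\frac{d\ln g(z)}{du}=\frac{qh\,\omega(z)}{1-z}.$$

Lemma 1(c) and (4) give, for $0<x<1$,

$$\nu<\eta/2,\qquad\nu'\le\nu\eta,\qquad\eta\le1/j\ \text{ at a boundary with $j$ slots to its right}.\tag{5}$$

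Since $d(1/\nu)/du=1-\lambda'/\lambda^2$, the function $1/\nu$ is decreasing and concave in $u$. If the slot is not the last, write $\nu_1=(1+r)\nu_0$. Then

$$\nu_0'\le\frac{r\nu_0}{1+r},\qquad\nu_1'\ge r\nu_1,\qquad0<r\le\eta_1.\tag{6}$$

Also, $dg/du$ is a negative constant times $\omega(z)$, so $g$ is concave in $u$. For a slot that is not the last, put $\rho=g_0/g_1$ and $\varepsilon=1-1/\rho$. Concavity gives

$$\eta_0\le\varepsilon\le\tfrac12,\qquad\rho-1\le\eta_1\le1,\qquad\eta\le\frac1{2-u}.\tag{7}$$

Next we summarize the competitors on each side of the slot. If $j$ users with reports at most $q$ divide $[0,s]$, let $\ell(s)$ be the value of $h$ at $s$. If $j$ users with reports at least $q$ divide $[t,1]$, let $m(t)$ be the value of $h$ at $t$. Define

$$S=\ell'+\lambda_q\ell,\quad C_S=\ell\,\partial_sS,\qquad T=-m'-\lambda_qm,\quad C_T=-m\,\partial_tT.$$

*Lemma 3:* The functions $\ell$ and $m$ are smooth on $(0,1)$. We have $S\ge1/j$, $C_S\ge0$ and $1/j\le T\le3/2$, and $m$ is convex. If all $j$ reports of a group equal $q$, then its value of $S$ or $T$ is $1/j$.

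*Proof:* We use induction on $j$. Let $F_q(x)=\int_0^xf_q$. For one user with report $q$ we have $S=T=1$.

First, consider the left group. Attach to it a user with report $q$. The new slot $[s,t]$ satisfies $F_q(t)=F_q(s)+W$, where $W=\ell(s)f_q(s)$ and $dW/dF_q(s)=S>0$. So $t$ is a smooth function of $s$ with positive derivative, and the enlarged group has the value $S/(1+S)$ at $t$. Raising the parameter from the largest report $q'$ of a group to $q$ adds to $S$ the term

$$(\lambda_q-\lambda_{q'})\ell=\ell(s)f_{q'}(s)\int_{q'}^q\frac{\theta'(cs)}{f(cs)}\,\frac{f(cs)}{f(q's)}\,dc.$$

Each factor is positive and nondecreasing in $s$, by Lemma 1 and the induction hypothesis. This proves the claims about $S$.

Second, consider the right group. Attaching a user now gives $F_q(s)=F_q(t)-W$, with $W=m(t)f_q(t)$ and $dW/dF_q(t)=-T$. It replaces $(T,C_T)$ by $\big(T/(1+T),\,C_T/(1+T)^3\big)$. Lowering the parameter from the smallest report $q'$ to $q$ adds $(\lambda_{q'}-\lambda_q)m$ to $T$, and this lies in $[0,\frac1{2j})$ by (5). The bounds on $T$ follow.

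For convexity, direct differentiation gives

$$mm''=C_T+\nu T-\nu'.\tag{8}$$

For one user, (8) equals $\nu-\nu'$, which is nonnegative by (5). Suppose that $m$ is convex, and attach a user with report $q>0$. By (6) and (8),

$$C_T\ge\nu_1'-\nu_1T\ge\nu_0(1+r)(r-T).\tag{9}$$

For the enlarged group, $(1+T)^3$ times the expression (8) is therefore

$$C_T+(1+T)^2T\nu_0-(1+T)^3\nu_0'\ \ge\ \nu_0\,\frac{(r-T)^2(2+r+T)}{1+r}\ \ge\ 0.$$

For $q=0$ we have $\nu=\nu'=0$, and the step is immediate. ∎

Now fix the competitors. Let a user in position $k$, with $1<k<K$, report $q\in(q_{k-1},q_{k+1})$. By Lemma 2, its slot is determined by

$$W=\int_s^tf_q=\ell(s)f_q(s)=m(t)f_q(t).$$

On the slot, put

$$\Delta=\theta_1-\theta_0,\quad y=\frac{\theta-\theta_0}\Delta,\quad P=\frac{dy}{du},\quad\alpha=\int_0^1y\,du,\quad\bar\alpha=1-\alpha.$$

A dot denotes $q\,d/dq$. With $v_0=\dot s/h(s)$ and $v_1=\dot t/h(t)$,

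$$\dot W/W=v_1-v_0+\theta_0+\alpha\Delta=\theta_0+Sv_0=\theta_1-Tv_1.$$

This linear system is nonsingular, so $s$ and $t$ are smooth in $q$. Put $X=S/(1+\bar\alpha S)$ and $Y=T/(1+\alpha T)$. The solution is

$$v_0=\Delta\frac{1-\bar\alpha X}{X+Y}>0,\qquad v_1=\Delta\frac{1-\alpha Y}{X+Y}>0,\tag{10}$$

and hence

$$\frac{dt}{ds}=\frac{f_q(s)}{f_q(t)}\cdot\frac{1+\bar\alpha S}{1+\alpha T}.\tag{11}$$

*Lemma 4:* Along this curve, $d^2t/ds^2>0$.

*Proof:* Let $\Psi$ be the logarithm of (11). We show that $\dot\Psi>0$ in four steps.

**Step 1: the derivative.** The quantity $\bar\alpha$ depends only on $(qs,qt)$. Moving the right end of the slot by $du$ changes it by $e_1\,du$, and moving the left end changes it by $-e_0\,du$, where

$$e_1=\alpha P_1-\bar\alpha,\qquad e_0=\alpha-\bar\alpha P_0.$$

With $\chi=x/h$ we thus have

$$\dot{\bar\alpha}=e_1(\chi_1+v_1)-e_0(\chi_0+v_0),\qquad\dot S=\Delta P_0+C_Sv_0,\qquad\dot T=-\Delta P_1-C_Tv_1.$$

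Differentiating (11) gives

$$\dot\Psi=-\Delta+\nu_0v_0-\nu_1v_1+(X+Y)\dot{\bar\alpha}+\bar\alpha(1-\bar\alpha X)\dot S-\alpha(1-\alpha Y)\dot T.$$

Substitute (10) and put $b=(\chi_1e_1-\chi_0e_0)/\Delta$. We obtain

$$\frac{\dot\Psi}\Delta=\Gamma+\frac\Omega{X+Y},\tag{12}$$

where

$$\begin{aligned}\Gamma&=(X+Y)(b-\alpha\bar\alpha)+2e_1(1-\alpha Y)-2e_0(1-\bar\alpha X),\\ \Omega&=\nu_0(1-\bar\alpha X)-\nu_1(1-\alpha Y)+\bar\alpha(1-\bar\alpha X)^2C_S+\alpha(1-\alpha Y)^2C_T.\end{aligned}$$

**Step 2: the competitors' term.** By $C_S\ge0$ and (9),

$$\frac\Omega{\nu_0}\ge1-\bar\alpha X-\frac{(1+r)(1+2\alpha T-\alpha r)}{(1+\alpha T)^2}.$$

We have $r\le\eta_1\le1/(K-k)\le T$. The fraction increases in $r$ on $[0,T]$ and equals $1+\bar\alpha Y$ at $r=T$. Hence $\Omega\ge-\bar\alpha\nu_0(X+Y)$, and it remains to prove

$$\Gamma>\bar\alpha\nu_0.\tag{13}$$

**Step 3: the shape of the slot.** If $u$ is uniform, then $y$ has density $1/P$ on $[0,1]$ and mean $\alpha$. By Lemma 1(a), $P$ is proportional to $\omega/g^2$, and $g_0/g=1+(\rho-1)y$. A convex function of $g$, divided by $g$, is convex in $1/g$. So Lemma 1(d) shows that $\sqrt P$ is convex in $y$.

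We compare $P$ with $\Pi_\rho(y)=(1+(\rho-1)y)^2/\rho$. The probability density $1/\Pi_\rho$ has mean

$$\mu(\rho)=\frac{\rho\ln\rho-\rho+1}{(\rho-1)^2}=\int_0^1\frac{(1-\varepsilon)u}{1-\varepsilon u}\,du\le\frac12-\frac\varepsilon6,$$

which decreases to $0$ as $\rho$ grows. The ratio $P/\Pi_\rho$ is proportional to $\omega$, so it increases. Therefore $\alpha\le\mu(\rho)$, and $\alpha=\mu(\rho_*)$ for some $\rho_*\ge\rho$.

The convex function $\sqrt P-\sqrt{\Pi_{\rho_*}}$ is nonnegative at both endpoints. Otherwise the distinct densities $1/P$ and $1/\Pi_{\rho_*}$ would cross at most once, which is impossible since their means agree. So $P_0\ge1/\rho_*$ and $P_1\ge\rho_*$.

Put $E=\rho_*\alpha/\bar\alpha-1$. The inequality $E\ge(\rho_*-1)/(\rho_*+2)$ is equivalent to

$$\ln\rho_*\ge\frac{3(\rho_*^2-1)}{\rho_*^2+4\rho_*+1}.$$

This holds because the difference vanishes at $1$ and has derivative $(\rho_*-1)^4/[\rho_*(\rho_*^2+4\rho_*+1)^2]$. In summary,

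$$e_1\ge\bar\alpha E,\quad e_0\le\bar\alpha E(1-\varepsilon),\quad\alpha\le\frac12-\frac\varepsilon6,\quad E\ge E_*:=\frac{\rho-1}{\rho+2}=\frac\varepsilon{3-2\varepsilon}.\tag{14}$$

Since $d\chi/du=1+\theta$, we have $\chi_1-\chi_0=1+\theta_0+\alpha\Delta$. By (7), $\varepsilon\chi_0\ge\eta_0\chi_0=z_0\omega_0/(1-z_0)$. Adding these gives

$$\chi_1-(1-\varepsilon)\chi_0\ge\frac1{1-z_0}+\alpha\Delta.$$

Write $\phi=f(z_0)\ge1$. As $\Delta=(\rho-1)/(2g_0)$, we get $b\ge\bar\alpha E\big(\frac{2\phi}{\rho-1}+\alpha\big)$. Hence $\Gamma\ge\bar\alpha(c_XX+c_YY)$, where

$$c_X=E\Big(\frac{2\phi}{\rho-1}+\alpha\Big)-\alpha,\qquad c_Y=E\Big(\frac{2\phi}{\rho-1}-\alpha+\frac{2\varepsilon}Y\Big)-\alpha.$$

Both parentheses are positive because $\rho\le2$, so we may replace $E$ by $E_*$. Note that $2E_*/(\rho-1)=\frac23(1-E_*)\ge\frac12$. Also $1/Y\ge\alpha+\frac23$ by Lemma 3, and so $2\varepsilon/Y-\alpha\ge\frac73\varepsilon-\frac12$. It follows that

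$$c_X-\frac{\phi-1}2\ge(1-E_*)\Big(\frac23-\alpha\Big)>\frac34\cdot\frac16=\frac18,$$

$$c_Y-\frac{\phi-1}2\ge\frac16+\frac\varepsilon6-\frac76E_*(1-2\varepsilon)=\frac18+\frac{1-6\varepsilon+16\varepsilon^2}{8(3-2\varepsilon)}>\frac18.$$

Therefore

$$\Gamma>\bar\alpha\,\frac{4\phi-3}8\,(X+Y).\tag{15}$$

**Step 4: the size of $X+Y$.** Lemma 3 and (4) give $1/S\le k-1\le\chi_0=\theta_0/\nu_0$. From $T\ge\eta_1\ge\rho-1$, (5) and (7), we get $1+1/T\le1/\varepsilon\le1/(2\nu_0)$. Thus $Y\ge2\nu_0$, and

$$\frac4{X+Y}\le\frac1X+\frac1Y=\frac1S+\frac1T+1\le\frac{1+2\theta_0}{2\nu_0}=\frac1{2g_0\nu_0}.$$

So $X+Y\ge2\nu_0\max\{4g_0,1\}$. With (15) and Lemma 1(e), this proves (13). ∎

*Proof of Theorem 1:* In each position the admissible reports form a compact interval, on which the utility is continuous. We discuss three cases.

- In position $1$, the calculation before (10) gives $(1+T)v_1=\bar\alpha\Delta>0$. The slot $[0,t]$ grows with $q$, so the only maximizer is the smallest competing report.
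- In position $K$, it gives $(1+S)v_0=\alpha\Delta>0$. The slot $[s,1]$ shrinks as $q$ grows, so the only maximizer is the largest competing report.
- In any other position, regard $U=\int_s^tf_a$ as a function of $s$. At a stationary point, $f_a(t)\,dt/ds=f_a(s)$, and
$$U''=f_a(t)\frac{d^2t}{ds^2}+f_a(s)^2\left[\frac{f_a'(t)}{f_a(t)^2}-\frac{f_a'(s)}{f_a(s)^2}\right]>0$$
by Lemmas 4 and 1(b). Every maximizer is therefore an endpoint of the interval, which is a neighbor's report. ∎

*Remark:* Monotone likelihood ratios alone do not imply Theorem 1. The Gaussian broadcast channel with unit power and noise variance $N$ has $f(z)=1/(1-z)$ and $q=1/(1+N)$, and (11) still holds. Take $K=3$, competing reports $0$ and $\delta$, and $a=4\delta/9$. Up to $O(\delta^2)$, in the middle position,

$$S=1+\frac q3,\qquad T=1+\frac{\delta-q}3,\qquad\bar\alpha-\alpha=\frac q{18}.$$

By (11), $U'$ has the sign of $(\delta-2q)/27+O(\delta^2)$. The outer positions are worse, by the first two cases above and the ordering within ties. For small $\delta$, the best response is thus near $\delta/2$ and matches nobody.

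We now turn to equilibria.

*Theorem 2:* Let $p_1<\dots<p_K$.

(a) For $K=2$, the pure equilibria are exactly the profiles $p_1'=p_2'\in[p_1,p_2]$, ranked by true quality.

(b) For $K=3$, the only pure equilibrium is $p_1'=p_2'=p_3'=p_2$, ranked by true quality.

(c) For $K\ge4$, there is no pure equilibrium. Moreover, there is an $\epsilon>0$, depending on the $p_i$, such that no tie-breaking rule, deterministic or random, admits an $\epsilon$-equilibrium in pure reports.

The restriction to $[p_1,p_2]$ in (a) is not stated in [1].

*Proof:* In an equilibrium, every user belongs to a tie by Theorem 1. In a tie at $c$, Lemma 2 forces $a\le c$ for every member but the last, and $a\ge c$ for every member but the first. The qualities are distinct, so each tie has two or three members.

For $K\le3$ there is a single tie, and we obtain the profiles in (a) and (b). They are equilibria, because by Theorem 1 only moves within the tie need to be checked.

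Let $K\ge4$. Suppose that the lowest tie has $k\in\{2,3\}$ members and report $c$, and put $j=K-k\ge2$. By (11), for a user in an interior position, $dU/dq$ has the sign of

$$\frac{f_a(t)f_q(s)}{f_a(s)f_q(t)}\cdot\frac{1+\bar\alpha S}{1+\alpha T}-1.\tag{16}$$

For the user in position $k$, as $q\downarrow c$, the first factor has a limit of at least $1$ and $S\to1/(k-1)$. Since $\alpha\le\frac12$, this user gains by raising its report whenever $T<1/(k-1)$ at $q=c$. The convexity of $m$ and (4) give

$$T\le-m'(t)\le\frac{2\ln2-(1-t)}{jt}\le\frac{2\ln2}j+\frac{2\ln2-1}k.$$

This is below $0.89$ if $k=2$, and below $0.48$ if $k=3$ and $j\ge4$. Both cases are excluded.

So $k=3$ and $j\in\{2,3\}$, and the other users form one tie at some $c'>c$. Then $T=1/j+\kappa$, where $\kappa=(\lambda_{c'}-\lambda_c)(x_3)\,h(x_3)<1/(2j)$ by (5). This excludes $j=3$.

For $j=2$, consider instead the user in position $4$. It has $a\le c'$, $T=1$ and $S=\frac13+\kappa<\frac7{12}$. On its slot, Lemma 1(c) and (7) give

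$$\frac{d\ln P}{du}=\eta\Big(2+\frac{(1-z)\omega'}{\omega^2}\Big)\le\frac{9/4}{2-u}.$$

Compare the density $P$ in $u$ with the density proportional to $(2-u)^{-9/4}$. Their ratio is nonincreasing, so

$$\alpha=\int_0^1(1-u)P\,du\ge\frac{4(1-2^{-1/4})-2^{-5/4}}{1-2^{-5/4}}=0.372\ldots>\frac7{19}.$$

Hence $\bar\alpha S<\alpha T$, and (16) is negative. This user gains by lowering its report, so there is no pure equilibrium.

Finally, under any tie-breaking rule a user can approach its best-response value. It perturbs the matched report toward its true quality, if the two differ. By Theorem 1, this value is a maximum of finitely many continuous functions of the other reports. In an $\epsilon$-equilibrium, some consistent ranking thus has total regret at most $K\epsilon$. As $\epsilon\to0$, a convergent subsequence with a fixed ranking would give a pure equilibrium. ∎

Informally, a cleaner report moves both ends of a user's slot upward, and the user prefers to push into the group that yields more easily. By Lemma 4, a profitable push stays profitable until the user meets a neighbor. With two or three users, this ends in a single stable tie. With more users, the inner member of an extreme tie always prefers to leave it in one of the two ways found above.

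## IV. Impact of Side Information

Fix a user, and let the competitors' reports be a random vector $\mathbf Q$ with any joint distribution. The user observes side information $Z$, chooses a report, and takes its preferred position in any tie. Let $R^{\rm full}$, $R^Z$ and $R^{\rm none}$ be its optimal expected rates when it observes $\mathbf Q$, $Z$ and nothing, respectively. These are the three cases compared in [1]. Let $R^{\rm true}$ be the expected rate of the truthful report. Clearly

$$R^{\rm true}\le R^{\rm none}\le R^Z\le R^{\rm full}.$$

*Theorem 3:* For every $K\ge2$, every user and every distribution of $\mathbf Q$,

$$R^{\rm full}\le\Big(1+\frac1{\ln(2K)}\Big)R^{\rm true}.$$

As $K\to\infty$, there are two-point distributions of $\mathbf Q$ for which a user with $p=0$ has

$$R^{\rm full}\ge\Big(1+\frac{1-o(1)}{\ln K}\Big)R^{\rm none}.$$

Thus the incentive ratio and the supremum of $R^{\rm full}/R^{\rm none}$ are both $1+(1+o(1))/\ln K$, and one bit of side information can realize this gain.

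*Proof:* The power series and the closed form of $f$ give

$$f'(z)\le\frac1{2(1-z)},\qquad f(z)-\frac12\ln\frac4{1-z}\downarrow0\quad\text{as }z\uparrow1.\tag{17}$$

First, we prove the upper bound for each fixed value of $\mathbf Q$. Let $\pi$ and $W_i$ refer to the truthful report. Let $\tilde\pi$ and $\tilde W_i$ refer to a best response, with report $q$ and slot $I=[s,t]$ of length $w\le2/K$. Write $\langle\cdot\rangle$ for the average over $I$.

A price comparison of the kind used for Fisher markets shows that $\tilde\pi(x)\ge\pi(x)$ for some $x\in I$ with $x<1$. Suppose not. Let $D=\{\tilde\pi<\pi\}$, and let $J$ be the set of competitors with $\tilde W_i>W_i$. By Lemma 2, $D$ contains the new slots of the members of $J$, as well as $I$. It misses the old slots of the other competitors. Then $\int_D\tilde\pi\ge|J|+1\ge\int_D\pi$, a contradiction.

Since $\pi(x)\ge f_a(x)/U^{\rm true}$, where $U^{\rm true}$ is the truthful utility,

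$$\frac{U^{\rm best}}{U^{\rm true}}\le\frac{\langle f_a\rangle}{f_a(x)}\cdot\frac{f_q(x)}{\langle f_q\rangle}.\tag{18}$$

- Suppose $q\le a$. The right side of (18) is largest at $x=s$, and is at most $\langle f\rangle/f(s)$. By log-convexity this ratio increases when $I$ is shifted to $[1-w,1]$. By (17), it is then at most $1+1/(2f(1-w))$.
- Suppose $q>a$. The right side is largest at $x=t$, and is at most $f(t)/\langle f\rangle$. By Theorem 1 and Lemma 2, the user is first in a tie, so its slot is not the last. From (4), (5) and (7) we get $w\le h(s)\le\sqrt2\,h(t)\le3(1-t)$. Shifting $I$ to the right until $t=1-w/3$ increases the ratio. By convexity and (17), it is then at most
$$\frac{f(1-w/3)}{f(1-5w/6)}\le1+\frac{\ln(5/2)}{2f(1-w)}.$$

Since $2f(1-w)\ge\ln(4/w)\ge\ln(2K)$, the upper bound follows.

Second, we prove the lower bound. Let $a=1$, $L=\ln K$ and $c=1-1/(K\sqrt L)$. All competitors report $0$ in state A, and all report $c$ in state B. By (17),

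$$\Phi(w):=\int_{1-w}^1f=\frac w2\Big(\ln\frac4w+1+o(1)\Big)\quad\text{as }w\to0.$$

In state A, matching yields $\Phi(1/K)$. Any report $q\ge c$ yields at most the utility of the report $c$. That report gives a slot $[1-w,1]$ with

$$w\,\frac{\langle f_c\rangle}{f_c(1-w)}=\frac{1-w}{K-1}.$$

The ratio on the left lies between $1$ and $1+1/\ln(2K)$, so $w\sim1/K$ and $1-c=o(w)$. By (17), the ratio is then $1+(1+o(1))/L$. Hence $Kw=1-(1+o(1))/L$. So every report $q\ge c$ loses a fraction at least $(1-o(1))/L$ of the optimal utility in state A.

In state B, matching gives every slot the same $f_c$-mass $W\le2/K$. On the last slot $f_c\ge L/2-O(1)$, so this slot has length $w=O(1/(KL))$. Its utility is at least

$$W\frac{f(1-w)}{f(c)}\ge W\,\frac{L+\ln L-O(1)}{L+\frac12\ln L+O(1)}=W\Big(1+(1+o(1))\frac{\ln L}{2L}\Big).$$

Any report $q<c$ yields at most the utility of the first slot of the tie, which is at most $Wf(2/K)=W(1+O(1/K))$. So it loses a fraction at least $(1-o(1))\ln L/(2L)$ in state B.

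Choose the two probabilities so that state B contributes the fraction $2/\ln L$ of $R^{\rm full}$. Every fixed report then loses a fraction at least $(1-o(1))/L$ of $R^{\rm full}$, which proves the claim. ∎

## V. Conclusions

On a proportionally fair binary symmetric broadcast channel, the matching behavior found in [1] holds for any number of users. For distinct true channels it yields pure equilibria only up to three users, and with exactly three everyone announces the median channel. Although pure equilibria then disappear, truthful reporting is always within a factor $1+1/\ln(2K)$ of a fully informed best response. We have not characterized mixed equilibria, or pure equilibria when some true channels coincide.
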